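# Thermal brachistochrone at finite precision: an elliptic speed limit and the shape of the optimal protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much faster than a direct quench an overdamped harmonic system can be equilibrated by controlling the bath temperature. The stiffnesses fill a band $[1,\kappa]$, every mode must reach equilibrium with relative precision $\epsilon$, and the initial and final temperatures lie strictly inside the allowed range. As $\epsilon\to0$, the best speed-up tends to the complete elliptic integral $\mathbf K(1/\kappa)$, whatever the temperature bounds. If only the smallest stiffness is known, it tends to $\pi/2$. For finite heating power and a bounded band, we also obtain the asymptotic form of the brachistochrone. It is a chirped square wave, and the mean duration of its bangs tends to the arithmetic-geometric mean of the two extreme relaxation times. The limiting durations of all but a vanishing fraction of the bangs are given explicitly. The same method gives these durations for the exact connection problem of Patrón, Prados and Plata in high dimension.

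## 1 Introduction

Shortcuts between equilibrium states are designed to beat the natural relaxation of a mesoscopic system [1, 2]. For a trapped colloid, one available control is the effective temperature of the bath. This single parameter acts on all the relaxation modes at once, which limits what it can achieve.

Building on Ref. [3], Patrón, Prados and Plata studied the fastest temperature protocol between two equilibria of a $d$-dimensional overdamped oscillator [4]. This brachistochrone consists of $d$ bangs, whose durations solve $d$ transcendental equations. They analysed these equations in low dimension and found that each new mode adds a finite time, however close its stiffness is to the others. Later work has treated entropy production for one mode [5, 6] and minimum-time connections for the Brownian gyrator [7]. In control theory, minimum times under positivity constraints have been studied in finite dimension [8], and approximate controllability is well understood for continuous families of linear systems [9]. To our knowledge, neither the sharp relation between time and precision nor the form of the optimal protocol for many modes has been obtained.

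The discontinuity in Ref. [4] relies on reaching equilibrium exactly. We ask how far the connection time can be lowered when a relative error $\epsilon$ is accepted for all stiffnesses in a band $[1,\kappa]$. The band may describe a large elastic network or an imperfectly calibrated trap. For end temperatures strictly inside the allowed range, we prove that the minimum time is
$$
\frac{\ln(1/\epsilon)}{2\,\mathbf K(1/\kappa)},
$$
up to an error bounded by a constant times one plus the cube root of this quantity. The constant is independent of $\epsilon$ and $\kappa$, and infinite heating power is allowed. For finite heating power and finite $\kappa$, we then find the asymptotic number of bangs in the optimal protocol and the durations of almost all of them.

Several tools are borrowed. The lower bound follows from analyticity, in the spirit of Rozanov's bound for absorbers [10]. The construction uses Zolotarev's rational functions [11, 12]. The count of bangs uses classical alternation arguments from the Markov moment problem [13]. The idea that a gap in the Fourier spectrum forces oscillation goes back to Sturm, Hurwitz and Logan; see Ref. [14].

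Section 2 sets up the problem. The minimum time is derived in Sec. 3 and the optimal protocol in Sec. 4. Section 5 deals with the thermodynamic cost and with stiffness control, and Sec. 6 discusses the results. Two technical proofs are given in the appendices.

## 2 The Model

We work in normal modes, with units in which the friction coefficient, Boltzmann's constant and the smallest stiffness equal one. The state remains Gaussian, and the variance of a mode of stiffness $k$ obeys [4]
$$
\dot z_k=-2kz_k+2T(t),\qquad z_k(0)=T_0/k. \tag{1}
$$
A protocol of duration $t_f$ is a measurable function with $T_{\min}\le T(t)\le T_{\max}$. The target temperature is $T_f\neq T_0$, and we assume throughout that
$$
0\le T_{\min}<\min(T_0,T_f),\qquad \max(T_0,T_f)<T_{\max}\le\infty . \tag{2}
$$
For $T_{\max}=\infty$, instantaneous heating bangs are allowed. Then $T\,dt$ is a finite measure, and integrals are read accordingly.

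The fraction of the initial deviation that survives the protocol is
$$
R(k)=\frac{kz_k(t_f)-T_f}{T_0-T_f}.
$$
Let $0<\epsilon<1$ and $1<\kappa\le\infty$. A protocol has *precision* $\epsilon$ if $|R(k)|\le\epsilon$ for every $k$ in the band $[1,\kappa]$. We denote by $t_\epsilon$ the infimum of the durations of such protocols. The exact problem of Ref. [4] asks instead that $R$ vanish at $k_1,\dots,k_d$. Its *almost fully degenerate* case asks for a zero of order $d$ at $k=1$.

It is convenient to measure time backwards, with $x=2(t_f-t)$ and $L=2t_f$. We regard $T$ as a function of $x$, equal to $T_0$ for $x>L$ and to $T_f$ for $x<0$, and put
$$
v(x)=\frac{T(x)-T_f}{T_0-T_f}.
$$
With the notation $\hat g(s)=\int g(x)e^{-sx}dx$, Eq. (1) gives
$$
z_k(t_f)=\int_0^\infty Te^{-kx}dx,\qquad R(s)=s\hat v(s)=e^{-Ls}+s\int_0^L v\,e^{-sx}dx . \tag{3}
$$
Thus $R$ is entire and $R(0)=1$.

The direct quench, $v=0$ on $[0,L]$, needs the time $\frac12\ln(1/\epsilon)$. A protocol that never crosses $T_f$ cannot do better, since $v\ge0$ implies $R(1)\ge e^{-L}$.

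Our results involve the elliptic integrals
$$
F(s)=\int_0^s\frac{du}{\sqrt{(1-u^2)(1-u^2/\kappa^2)}},\qquad
G(y)=\int_0^y\frac{du}{\sqrt{(1+u^2)(1+u^2/\kappa^2)}} . \tag{4}
$$
The complete integrals of modulus $1/\kappa$ are $\mathbf K=F(1)$ and $\mathbf K'=G(\infty)$. Both are at least $\pi/2$. Direct differentiation shows that
$$
G(0)=0,\qquad G'(0)=1,\qquad |G''(y)|\le2|y| . \tag{5}
$$
Finally, we set
$$
N=\frac{\ln(1/\epsilon)}{\mathbf K}.
$$
The letter $C$ denotes positive constants that depend only on the four temperatures in Eq. (2). Constants that may also depend on $\kappa$ are written $C_\kappa$ or $c_\kappa$.

## 3 Minimum connection time at finite precision

**Result 1.** *Under assumption (2), for all $0<\epsilon<1$ and $1<\kappa\le\infty$,*
$$
\left|\,t_\epsilon-\frac{\ln(1/\epsilon)}{2\mathbf K}\right|\le C(1+N)^{1/3}. \tag{6}
$$

At fixed $\kappa$, the best speed-up over the direct quench therefore tends to $\mathbf K$ as $\epsilon\to0$. Table 1 lists some values.

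| $\kappa$ | 1.01 | 1.1 | 2 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Speed-up $\mathbf K$ | 3.361 | 2.322 | 1.686 | 1.575 | $\pi/2$ |
| Mean duration of a bang | 0.995 | 0.954 | 0.728 | 0.425 | n/a |

*Table 1. Limits as $\epsilon\to0$. The last row assumes finite heating power and is derived in Sec. 4.1.*

We prove Eq. (6) for finite $\kappa$ and let $\kappa\to\infty$ at the end of Sec. 3.2.

### 3.1 Lower bound

The strategy is to show that high precision forces the locally averaged temperature to be close to $T_f$ over almost all of $0<x<N$. The only constraint used is $T\ge0$.

Let $N_0$ be the largest integer multiple of $\pi/\mathbf K'$ not exceeding $N$, so that $N-2\le N_0\le N$. The function $F$ maps the first quadrant conformally onto the rectangle $(0,\mathbf K)\times(0,\mathbf K')$. It is real on $(0,1)$, has imaginary part $\mathbf K'$ on $(\kappa,\infty)$, and satisfies $F(iy)=iG(y)$. Hence $\Phi=e^{N_0F}$ is real on $(0,1)$ and on $(\kappa,\infty)$. By reflection, it is analytic in the right half-plane cut along $[1,\kappa]$, with
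$$
|\Phi|\le e^{N_0\mathbf K}\le1/\epsilon,\qquad \Phi(iy)=e^{iN_0G(y)} .
$$

To a Schwartz function $\beta$ we associate the Schwartz function
$$
f_\beta(x)=\frac1{2\pi}\int_{\mathbb R}\hat\beta(iy)\,e^{iN_0G(y)-ixy}\,dy . \tag{7}
$$
Suppose that $\beta$ vanishes on the negative axis. Then $\hat\beta$ is analytic in the right half-plane and is $O(|s|^{-2})$ up to its boundary. For $x\ge0$, the contour in Eq. (7) can be closed to the right and collapsed onto the cut. This gives
$$
f_\beta(x)=\int_1^\kappa \hat\beta(k)J(k)e^{-kx}dk,\qquad |J|\le\frac1{\pi\epsilon},
$$
where $2\pi iJ$ is the jump of $\Phi$. A protocol of precision $\epsilon$ has $|\hat v(k)|\le\epsilon/k$ on the band, so
$$
\left|\int v f_\beta\,dx\right|\le\frac1\pi\int_1^\kappa|\hat\beta(k)|\frac{dk}k\le\frac{\|\beta\|_\infty}{\pi}. \tag{8}
$$

Fix a smooth $\rho\ge0$ supported in $[0,1]$, with unit integral and $\rho\ge1$ on $[1/4,3/4]$. For $\ell\ge1$, define the ramp
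$$
w(x)=\int_0^{x/\ell}\rho(u)\,du .
$$
Assume that $\delta=N/\ell^3\le1$. For $x_0\le N_0$, take $\beta(x)=w'(x-N_0+x_0)$. Then
$$
f_\beta(x)-w'(x_0-x)=\frac1{2\pi\ell}\int\hat\rho(iy)\big(e^{i\varphi(y)}-1\big)e^{iy(x_0-x)/\ell}dy,
$$
with $\varphi(y)=N_0[G(y/\ell)-y/\ell]$. By Eq. (5), $e^{i\varphi}-1$ and its first two derivatives are bounded by $C\delta(1+y^4)$. Estimating the integral directly, and also after two integrations by parts, bounds the right-hand side by $C\delta\ell/[\ell^2+(x-x_0)^2]$.

Introduce the local average $\overline T(x_0)=\int_0^\infty w'(x_0-x)T(x)\,dx$. Equation (8) now yields
$$
\big|\overline T(x_0)-T_fw(x_0)\big|\le\frac C\ell+C\delta\int_0^\infty\frac{\ell\,[T(x)+T_f]}{\ell^2+(x-x_0)^2}\,dx,\qquad x_0\le N_0 . \tag{9}
$$
Let $m=\sup\overline T$, which is finite. Since $T\ge0$, its integral over any interval of length $\ell/2$ in $[0,\infty)$ is at most $\ell m$. The integral in Eq. (9) is therefore at most $C(m+1)$.

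Suppose that $L<N_0-\ell$. Then $\overline T(x_0)=T_0$ for all $x_0\ge N_0$. Together with Eq. (9), this gives $m\le C+C\delta(m+1)$, so $m\le C$ when $\delta$ is small. Evaluating Eq. (9) at $x_0=N_0$, where $w=1$, we get
$$
|T_0-T_f|\le C(\ell^{-1}+\delta).
$$
This fails for $\ell=C_1(1+N)^{1/3}$ with $C_1$ large. Hence $L\ge N-2-C_1(1+N)^{1/3}$, which is the lower bound in Eq. (6).

### 3.2 Protocols that reach the bound

Given numbers $\mu_1,\dots,\mu_n\ge1$, let
$$
B(s)=\prod_{j=1}^n\frac{\mu_j-s}{\mu_j+s},\qquad S=2\sum_{j=1}^n\frac1{\mu_j}. \tag{10}
$$
This is the transfer function of an all-pass filter, which delays slow signals by $S$. We pass the ramp $w$ through the filter and remove the tail of the output.

Appendix A shows the following. Whenever $(1+S)/\ell^3$ is below a small absolute constant, there is a continuous $v$, equal to $0$ for $x\le0$ and to $1$ for $x\ge L=S+2\ell$, such that
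$$
\|v-w(\cdot-S)\|_\infty\le C\,\frac{1+S}{\ell^3},\qquad \|v'\|_2^2\le\frac C\ell,\qquad |R(k)|\le|B(k)|\quad(k\ge1). \tag{11}
$$
By Eq. (2), this protocol respects the temperature bounds if $\ell\ge C_2(1+S)^{1/3}$.

For the zeros we use Zolotarev's classical solution [11]. Let $B_n$ be the product (10) with
$$
\frac1{\mu_j}=\operatorname{dn}\frac{(2j-1)\mathbf K'}{2n},
$$
where dn has modulus $\sqrt{1-\kappa^{-2}}$. Let $E_n=\max_{[1,\kappa]}|B_n|$. Then $B_n$ takes the values $\pm E_n$ alternately at $n+1$ points of the band, and
$$
q^n\le E_n\le2q^n,\qquad q=e^{-\pi\mathbf K/\mathbf K'} . \tag{12}
$$
These bounds are Eq. (3.1) and Corollary 3.2 of Ref. [12], whose Zolotarev number is $E_n^2$.

Choose $n=\lceil\mathbf K'\ln(2/\epsilon)/(\pi\mathbf K)\rceil$, so that $E_n\le\epsilon$. On $[0,\mathbf K']$, the function dn is decreasing, lies in $[0,1]$ and has integral $\pi/2$. Comparing its Riemann sum with the integral gives
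$$
S\le\frac{\pi n}{\mathbf K'}+2\le N+5 .
$$
This proves the upper bound in Eq. (6).

No constant above depends on $\kappa$. A protocol for the band $[1,\infty)$ works for every finite band, so the lower bound passes to $\kappa=\infty$. The protocols just built are uniformly bounded, and a weak-$*$ limit of them gives the upper bound for $\kappa=\infty$. This completes the proof of Result 1.

### 3.3 Almost fully degenerate case

For a narrow band, $\kappa=1+\Delta$, one has $\mathbf K\sim\frac12\ln(8/\Delta)$. Since Eq. (6) is uniform in $\kappa$,
$$
t_\epsilon\sim\frac{\ln(1/\epsilon)}{\ln(8/\Delta)}
$$
whenever $\Delta\to0$ and this ratio diverges.

The jumps found in Ref. [4] appear when the ratio stays finite. Let $t^{(d)}$ be the almost fully degenerate minimum time in dimension $d$. Then
$$
\lim_{\Delta\to0}t_\epsilon=t^{(d)}\qquad\text{for }\epsilon=\Delta^p\text{ with fixed }p\in(d-1,d). \tag{13}
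$$

Indeed, a protocol with a zero of order $d$ at $k=1$ has $R=O(\Delta^d)=o(\epsilon)$ on the band. Thus $\limsup t_\epsilon\le t^{(d)}$. Conversely, take protocols of precision $\Delta^p$ whose durations tend to $\liminf t_\epsilon$. The condition $|R(1)|\le1$ bounds $\int_0^LT\,dx$, and hence bounds $R^{(d)}$ on $[1,2]$. The Taylor polynomial of $R$ of degree $d-1$ at $k=1$ is therefore $O(\Delta^p)$ on the band. It follows that $R^{(j)}(1)=O(\Delta^{p-j})\to0$ for $j<d$. A weak limit of these protocols is admissible and has a zero of order at least $d$, which proves Eq. (13).

The times $t^{(d)}$ are thus the plateaus of a staircase in $\ln\epsilon/\ln\Delta$.

### 3.4 Finite dimension

The lower bound does not need a true continuum. Let $T_{\max}$ and $\kappa$ be finite, and let $\epsilon<1/5$. Consider finitely many known stiffnesses in $[1,\kappa]$, such that every point of the band is within $c_\kappa(1+N)^{-2}$ of one of them. For small $c_\kappa$, the minimum time to reach precision $\epsilon$ on these modes alone lies between $t_{5\epsilon}$ and $t_\epsilon$. It therefore obeys Eq. (6).

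To see this, note that $|R(s)|\le C|s|/\operatorname{Re}s$ in the right half-plane. By Bernstein's approximation theorem, some polynomial $P$ of degree $D\le C_\kappa(1+N)$ is within $\epsilon$ of $R$ on the band. Markov's inequality, $\max|P'|\le2D^2\max|P|/(\kappa-1)$, gives $\max|P|\le2\epsilon+\frac12\max|P|$. Hence $\max|R|\le5\epsilon$. Of order $\ln^2(1/\epsilon)$ equally spaced modes are thus enough to enforce the limit.

## 4 Optimal thermal protocols for finite heating power

In this section, $T_{\max}$ and $\kappa$ are finite.

### 4.1 Number of bangs

**Result 2.** *There is a unique protocol of precision $\epsilon$ and duration $t_\epsilon$. It is bang-bang, and its number $n$ of bangs satisfies*
$$
\frac{\mathbf K'}\pi N-C_\kappa\le n\le\frac{\mathbf K'}\pi N+C_\kappa\ln(2+N). \tag{14}
$$
*The lower bound holds for every bang-bang protocol of precision $\epsilon$, whatever its duration.*

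Existence follows from weak-$*$ compactness, and $t_\epsilon>0$ because $\epsilon<1$. The functions $R$ attainable in time $t_\epsilon$ form a convex subset of $C[1,\kappa]$. This set misses the open ball of radius $\epsilon$, since otherwise a short initial piece of a protocol could be dropped. By the Hahn–Banach theorem, there is a signed measure $\sigma$ of total variation one such that $\int R\,d\sigma\ge\epsilon$ for all attainable $R$.

An optimal protocol gives equality. It therefore minimises $\int_0^Lv\,\Pi\,dx$, where
$$
\Pi(x)=\int ke^{-kx}d\sigma(k).
$$
The function $\Pi$ is entire and not identically zero. Its sign determines $v$ almost everywhere, so the optimal protocol is unique and bang-bang.

Equality also forces $R=\pm\epsilon$ on the supports of the positive and negative parts of $\sigma$, respectively. These supports are finite, because $R$ is entire and $R(0)=1$. Since $\Pi$ has at least $n-1$ real zeros, Descartes' rule for exponential sums [15] shows that the weights of $\sigma$ change sign at least $n-1$ times. Thus $R$ alternates between $\pm\epsilon$ at $n$ points $p_1<\dots<p_n$ of the band.

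For the upper bound we may assume $n\ge2$. Choose a zero of $R$ in each interval $(p_i,p_{i+1})$, and let $B$ be the product (10) with these $n-1$ zeros. By Eq. (3), $R(s)/[(1+s)B(s)]$ is bounded and analytic in the right half-plane. Its modulus is at most $C(1+L)$ on the imaginary axis, and hence throughout the half-plane. This gives
$$
\epsilon\le C_\kappa(1+L)\min_i|B(p_i)| .
$$
The values $B(p_i)$ alternate in sign. If they all exceeded $E_{n-1}$ in modulus, $B-B_{n-1}$ would have $n-1$ positive zeros. That is impossible, since its numerator would be a nonzero odd polynomial of degree at most $2n-3$. Therefore $\epsilon\le C_\kappa(1+L)q^{n-1}$. With Result 1, this is the upper bound in Eq. (14).

For the lower bound, take any protocol of precision $\epsilon$ with $n$ bangs. On $(0,\infty)$, $v$ changes sign at most $n$ times, and $|v|\ge c_0$ for a constant $c_0>0$ fixed by the temperatures. Let $v_*$ have the Laplace transform $c_0B_{n+1}(s)/(1+s)^2$. Fourier inversion gives $|v_*|\le c_0/2$, so $v-v_*$ has the sign of $v$. By Descartes' rule for Laplace transforms [15], $\hat v-\hat v_*$ has at most $n$ positive zeros. If $\epsilon<c_0E_{n+1}/(1+\kappa)^2$, the $n+2$ alternation points of $B_{n+1}$ would produce $n+1$ zeros. Hence $\epsilon\ge c_\kappa q^{n+1}$, which completes the proof.

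To leading order, the fastest protocol is thus also the bang-bang protocol with the fewest bangs. Equations (6) and (14), with Gauss's formula for the arithmetic-geometric mean, give the mean duration of a bang:
$$
\lim_{\epsilon\to0}\frac{t_\epsilon}n=\frac\pi{2\mathbf K'}=\operatorname{AGM}(1,1/\kappa). \tag{15}
$$
In physical units, with friction coefficient $\gamma$, this is $\operatorname{AGM}(\gamma/k_{\min},\gamma/k_{\max})$.

### 4.2 Duration of the bangs

We treat two limits together, keeping the four temperatures fixed.

**(a) Finite precision.** The band is fixed and $\epsilon\to0$. The function $G$ is that of Eq. (4).

**(b) Exact connection.** The function $R$ must vanish at $k_1,\dots,k_d\in[1,\kappa]$, counted with multiplicity. We let $d\to\infty$ and assume that the distribution of the $k_i$ converges to a probability measure $\nu$. In this case we set
$$
G(y)=\frac{\int\arctan(y/k)\,d\nu(k)}{\int k^{-1}d\nu(k)} .
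$$

In both cases, $G'$ decreases strictly from $1$ to $0$ on $[0,\infty)$. Let $Y$ be its inverse, so that $G'(Y(\xi))=\xi$ and $\int_0^1Y\,d\xi=G(\infty)$. In case (a), $Y$ is the nonnegative root of
$$
(1+Y^2)(1+Y^2/\kappa^2)=\xi^{-2}.
$$

For the $j$-th bang of the brachistochrone, let $\tau_j$ be its duration and $\xi_jt_f$ the time remaining when it ends. Put $\theta_j=\theta$ for a heating bang and $\theta_j=1-\theta$ for a cooling bang, where
$$
\theta=\frac{T_f-T_{\min}}{T_{\max}-T_{\min}} .
$$

**Result 3.** *In cases (a) and (b), the distribution of the $\xi_j$ converges to the density $Y(\xi)/G(\infty)$ on $(0,1)$. Moreover, uniformly outside a vanishing fraction of the bangs,*
$$
\tau_j=\frac{\pi\theta_j}{Y(\xi_j)}\,[1+o(1)]. \tag{16}
$$

The proof uses three facts: inequality (8), the limit $L/N\to1$, and the bound
$$
n\le\frac N\pi\,[G(\infty)+o(1)]. \tag{17}
$$
They have already been established in case (a).

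In case (b), let $B$ be the product (10) with zeros $k_i$, and take $N=N_0=S$ and $\Phi=1/B$. In Eq. (7), replace $G$ by $G_d(y)=(2/N)\sum_i\arctan(y/k_i)$. This function satisfies Eq. (5) and converges uniformly to $G$ with all its derivatives. For $x\ge0$, $f_\beta$ is now a sum of residues at the $k_i$, so the left-hand side of Eq. (8) vanishes. Section 3.1 and Eq. (11) then give $L/N\to1$. Finally, a time-optimal scalar control of a controllable $d$-dimensional linear system with real eigenvalues has at most $d$ bangs, by Feldbaum's theorem [16]. Since $d=NG_d(\infty)/\pi$, Eq. (17) follows.

*Absence of slow frequencies.* Fix $0<\xi<1$, and take points $0\le x_N\le\xi N$. Appendix B deduces from Eq. (8) that every weak-$*$ limit of $v(x_N+\cdot)$ has a Fourier transform that vanishes on $(-Y(\xi),Y(\xi))$.

*Upper bound for a single bang.* Let $0\le\chi\le1$ be a function on $\mathbb R$ such that the Fourier transform of $\chi-\theta$ vanishes on $(-Y,Y)$. We claim that $\chi$ cannot equal $1$ on an interval longer than $2\pi\theta/Y$.

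Suppose it does, and centre the interval at the origin. Let $\chi_*$ be the periodic indicator function of $\{\cos Yx>\cos\pi\theta\}$. Its mean is $\theta$, so $\chi_*-\chi$ has the same gap in its spectrum. The function
$$
f(x)=\frac{\cos Yx-\cos\pi\theta}{Y^2x^2-\pi^2\theta^2}
$$
is integrable and has spectrum in $[-Y,Y]$. Thus $\chi_*-\chi$ is orthogonal to $f(ax)$ for $0<a<1$, and to $f$ itself by continuity in $L^1$. The product $(\chi_*-\chi)f$ vanishes for $|x|<\pi\theta/Y$ and is nonnegative elsewhere. Hence $\chi=\chi_*$ almost everywhere, which contradicts the length of the interval.

Apply this claim to weak-$*$ limits of $\chi=(T-T_{\min})/(T_{\max}-T_{\min})$, translated by $x_N=\xi_jL$. Here $\chi-\theta$ is proportional to $v$. For cooling bangs, use $1-\chi$ and $1-\theta$. Along any sequence of bangs with $\xi_j\to\xi_0<1$, we obtain
$$
\limsup\frac{\tau_j}{\theta_j}\le\frac\pi{Y(\xi)}\qquad\text{for every }\xi\in(\xi_0,1). \tag{18}
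$$

*Saturation of the bound.* Let $I\subset(0,1)$ be a closed interval, and let $n_I$ be the number of bangs with $\xi_j\in I$. Define $r_j=\tau_jY(\xi_j)/(\pi\theta_j)$. By Eq. (18) and compactness, all bangs with $\xi_j\le\max I$ have bounded duration, and $r_j\le1+o(1)$ uniformly for $\xi_j\in I$. A Riemann sum and the alternation of heating and cooling give, respectively,
$$
\sum_{\xi_j\in I}\theta_jr_j=\frac N{2\pi}\int_IY\,d\xi+o(N),\qquad \sum_{\xi_j\in I}\theta_j=\frac{n_I}2+O(1).
$$
Therefore $n_I\ge(N/\pi)\int_IY\,d\xi-o(N)$.

This holds for every $I$, and these lower bounds already exhaust the total allowed by Eq. (17). Each of them is thus an asymptotic equality, which proves the limiting distribution. It follows that $\sum_{\xi_j\in I}\theta_j(1-r_j)=o(N)$. Since $r_j\le1+o(1)$, all but $o(N)$ of these $r_j$ tend to one. Letting $I$ increase to $(0,1)$ completes the proof of Result 3.

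The brachistochrone is thus a chirped square wave. Its duty cycle $\theta$ makes the local mean temperature equal to $T_f$. Its local period, $\pi/Y(\xi)$, shrinks as the end approaches and does not depend on any temperature.

For the almost fully degenerate oscillator, $\nu$ is concentrated at $k=1$, and Eq. (16) becomes
$$
\tau_j\simeq\pi\theta_j\sqrt{\frac{\xi_j}{1-\xi_j}} .
$$
In the sense of Result 3, this solves the equations of Ref. [4] for the durations as $d\to\infty$. The switching times follow the Marchenko–Pastur density $(2/\pi)\sqrt{(1-\xi)/\xi}$.

## 5 Thermodynamic cost and stiffness control

Here $\kappa$ is finite, $N$ is large, and we take $\ell=\sqrt N$.

### 5.1 Thermodynamic cost

The protocol of Sec. 3.2 then lasts $N/2+O(\sqrt N)$. By Eq. (11), it leaves the interval between $T_0$ and $T_f$ by only $O(N^{-1/2})$. A vanishing overshoot thus yields the full speed-up $\mathbf K$, whereas no overshoot yields none.

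Each mode contributes $\frac14\int(\dot z_k/z_k)^2dt$ to the thermodynamic cost, or Fisher divergence, studied in Ref. [4]. By Eq. (1), $kz_k$ is the convolution of the temperature history with a probability density. It is therefore bounded away from zero, and $\|k\dot z_k\|_2\le\|\dot T\|_2$. Equation (11) shows that the cost per mode is $O(N^{-1/2})$, uniformly in $k$.

### 5.2 Stiffness control

The same limit applies when the bath temperature is fixed at unity and all stiffnesses are multiplied by an integrable control $\lambda(t)\ge0$:
$$
\dot z_k=-2k\lambda(t)z_k+2 .
$$
This equation also describes beads of different mobilities $k$, with variances $kz_k$, in traps of common stiffness $\lambda$. It is the setting of Ref. [2] for a polydisperse sample.

Consider the connection between the equilibria at distinct values $\lambda_0,\lambda_f>0$, and define $R$ with $T_0=1/\lambda_0$ and $T_f=1/\lambda_f$. Even with no upper bound on $\lambda$, the minimum time for precision $\epsilon$ is
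$$
\frac{\ln(1/\epsilon)}{2\lambda_f\mathbf K}+O(\sqrt N). \tag{19}
$$

To prove this, set $x(t)=2\int_t^{t_f}\lambda\,dt'$ and $L=x(0)$. Equation (3) holds if $T\,dx$ on $[0,L]$ is the image of the measure $2\,dt$. In particular, $2t_f=\int_0^LT\,dx$.

The protocol (11) is realised by $\lambda=1/T$, and it gives $2t_f\le T_fN+C\sqrt N$. Conversely, Sec. 3.1 applies to any protocol of precision $\epsilon$ and gives $L\ge N_0-\ell$ for large $N$. The integral of $\overline T$ over $\ell\le x_0\le N_0-\ell$ is then at most $2t_f$. Integrating Eq. (9) over this range yields
$$
T_f(N_0-2\ell)\le2t_f\big(1+CN^{-1/2}\big)+C\sqrt N,
$$
which proves Eq. (19).

## 6 Discussion

At finite precision, the time added by new modes saturates. A single protocol serves any number of modes in a band, and its asymptotic advantage over a direct quench is exactly $\mathbf K(1/\kappa)$. This advantage is modest: it is about $2.3$ for a ten per cent spread in stiffness, even with infinite heating power. It never falls below $\pi/2$, and it can be reached with vanishing overshoot and vanishing cost per mode.

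For finite heating power and a bounded band, the temperature bounds fix the duty cycle of the brachistochrone, while the stiffnesses fix its chirp. This separation holds both at high precision and for exact connections in high dimension.

These conclusions are asymptotic, and the constants have not been optimised. At moderate precision, the error term in Eq. (6) may be comparable to the leading one. We have bounded that term but not determined it. Result 3 also allows a vanishing fraction of exceptional bangs. Natural next problems are to prove Eq. (16) for every bang away from the two ends, and to extend it to infinite heating power.

## Appendix A. Construction of the protocols

We prove Eq. (11). Put $\delta=(1+S)/\ell^3$ and $\eta=\frac12(1+S)^{-1/3}$, so that $\eta\ell=\frac12\delta^{-1/3}$. Let $\mathcal B$ and $\mathcal U$ be the causal convolution operators with transfer functions
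$$
B(s)\qquad\text{and}\qquad B(s)\,\frac{2\eta-s}{2\eta+s}.
$$
Both are unitary on $L^2(\mathbb R)$. Since $\operatorname{artanh}a\le a+a^3/2$ for $0\le a\le1/2$,
$$
|B(-\eta+iy)|\le\prod_j\frac{\mu_j+\eta}{\mu_j-\eta}\le e^{S\eta+S\eta^3/2}\le2e^{S\eta}.
$$
By Plancherel's theorem, $\mathcal B$ and $\mathcal U$ increase the weighted norm $\|e^{\eta x}g\|_2$ by factors of at most $2e^{S\eta}$ and $6e^{S\eta}$, respectively.

*The filtered ramp.* Let $u=\mathcal Bw$. It vanishes for $x\le0$ and tends to $B(0)=1$ as $x\to\infty$. The Fourier transform of $u-w(\cdot-S)$ is $\hat\rho(i\ell y)[B(iy)-e^{-iSy}]/(iy)$. Moreover,
$$
|B(iy)-e^{-iSy}|\le2\sum_j\left|\frac y{\mu_j}-\arctan\frac y{\mu_j}\right|\le\frac{S|y|^3}3 .
$$
Fourier inversion gives $\|u-w(\cdot-S)\|_\infty\le C\delta$.

Let $P_-$, $P_+$ and $P_L$ denote restriction to $x<0$, $x>0$ and $x>L=S+2\ell$. The weighted estimate gives $\|e^{\eta x}u'\|_2\le Ce^{\eta(S+\ell)}\ell^{-1/2}$. By the Cauchy–Schwarz inequality,
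$$
|u(x)-1|\le(2\eta)^{-1/2}e^{-\eta x}\|e^{\eta x}u'\|_2 .
$$
The tail $\phi=P_L(2\eta-\partial_x)(u-1)$ therefore satisfies
$$
\|\phi\|_2\le Ce^{-\eta\ell}\ell^{-1/2}.
$$

*Removal of the tail.* We use the standard right inverse of a Toeplitz operator whose Hankel part is small. The operator $A=P_L\mathcal UP_-$ has norm at most $6e^{S\eta-\eta L}=6e^{-2\eta\ell}$. This is below $1/2$ for small $\delta$. Define
$$
h=P_+\mathcal U^*(1-AA^*)^{-1}\phi .
$$
Then $\|h\|_2\le\frac43\|\phi\|_2$. Unitarity gives $P_L\mathcal UP_+\mathcal U^*P_L=P_L-AA^*$, so $P_L\mathcal Uh=\phi$.

Let $g$ be the convolution of $\mathcal Bh$ with $e^{-2\eta x}\mathbf 1_{x>0}$. It is continuous, vanishes for $x\le0$, and satisfies $(2\eta-\partial_x)g=\mathcal Uh$. In addition,
$$
\|g'\|_2\le\|h\|_2,\qquad \|g\|_\infty\le\frac{\|h\|_2}{\sqrt{4\eta}}\le C\frac{e^{-\eta\ell}}{\sqrt{\eta\ell}}\le C\delta .
$$

Set $v=u-g$. On $(L,\infty)$, the function $v-1$ is square integrable and is annihilated by $2\eta-\partial_x$, so it vanishes. The first two bounds in Eq. (11) follow from the estimates above and from $\|u'\|_2=\|w'\|_2$. Finally,
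$$
R(k)=B(k)\left[\widehat{w'}(k)-\frac{k}{k+2\eta}\,\hat h(k)\right].
$$
For $k\ge1$, the bracket has modulus at most $(\|w'\|_2+\|h\|_2)/\sqrt2\le C\ell^{-1/2}$. This is below one for small $\delta$, because $\ell\ge\delta^{-1/3}$.

## Appendix B. Absence of slow frequencies

We prove the first step of Sec. 4.2. In case (b), $G$ stands for $G_d$ in the formulas below. Let $\psi$ be smooth, with compact support in $(-Y(\xi),Y(\xi))$, and put $\check\psi(x)=(2\pi)^{-1}\int\psi(y)e^{-ixy}dy$. It suffices to show that
$$
\int v(x)\,\check\psi(x-x_N)\,dx\to0 .
$$

In the notation of Eq. (7), $\check\psi(x-x_N)=f_\beta(x)$, where
$$
\beta(p)=\frac1{2\pi}\int\psi(y)\,e^{i[(p+x_N)y-N_0G(y)]}\,dy .
$$
This is a Schwartz function, bounded uniformly in $N$. There is a $c>0$ such that $N_0G'\ge(\xi+3c)N$ on the support of $\psi$ for large $N$. For $p\le cN+1$, the derivative of the phase then has modulus at least a constant times $N+|p|$, while its higher derivatives are $O(N)$. Four integrations by parts give
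$$
\beta(p)=O\big((N+|p|)^{-4}\big),\qquad p\le cN+1 .
$$

With a smooth cutoff, write $\beta=\beta_1+\beta_2$, where $\beta_1$ is supported in $[cN,\infty)$ and $\beta_2$ in $(-\infty,cN+1]$. The first inequality in Eq. (8) gives $\int vf_{\beta_1}\,dx=O(e^{-cN})$. For the other part, Plancherel's theorem and $|G'|\le1$ give
$$
\|f_{\beta_2}\|_1\le C\|(1+|x|)f_{\beta_2}\|_2\le C(1+N)\|(1+|p|)\beta_2\|_2\to0 .
$$
Since $v$ is uniformly bounded, the claim follows.

## References

1. D. Guéry-Odelin, C. Jarzynski, C. A. Plata, A. Prados and E. Trizac, Rep. Prog. Phys. **86**, 035902 (2023).
2. I. A. Martínez, A. Petrosyan, D. Guéry-Odelin, E. Trizac and S. Ciliberto, *Engineered swift equilibration of a Brownian particle*, Nat. Phys. **12**, 843 (2016).
3. A. Prados, *Optimising the relaxation route with optimal control*, arXiv:2007.12157.
4. A. Patrón, A. Prados and C. A. Plata, *Thermal brachistochrone for harmonically confined Brownian particles*, arXiv:2205.01767.
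5. L. B. Pires et al., *Optimal time-entropy bounds and speed limits for Brownian thermal shortcuts*, arXiv:2302.06003.
6. A. Patrón-Castro, C. A. Plata and A. Prados, *Minimum dissipation under bounded temperature control*, arXiv:2612.12041.
7. A. Patrón, C. A. Plata and A. Prados, *Minimum time connection between non-equilibrium steady states: the Brownian gyrator*, arXiv:2407.21110.
8. J. Lohéac, E. Trélat and E. Zuazua, *Nonnegative control of finite-dimensional linear systems*, Ann. Inst. H. Poincaré C **38**, 301 (2021).
9. J.-S. Li and J. Qi, *Ensemble control of time-invariant linear systems with linear parameter variation*, arXiv:1410.1456.
10. K. N. Rozanov, *Ultimate thickness to bandwidth ratio of radar absorbers*, IEEE Trans. Antennas Propag. **48**, 1230 (2000).
11. N. I. Akhiezer, *Elements of the Theory of Elliptic Functions* (AMS, 1990), Secs. 50–51; E. Wachspress, *The ADI Model Problem* (Springer, 2013).
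12. B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, arXiv:1609.09494.
13. M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems* (AMS, 1977).
14. A. Eremenko and D. Novikov, *Oscillation of Fourier integrals with a spectral gap*, arXiv:math/0301060.
15. G. Pólya and G. Szegő, *Problems and Theorems in Analysis II* (Springer, 1976), Part V, Ch. 1.
16. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes* (Interscience, 1962), Ch. III.
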